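\documentclass{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\J}{{\cal J}}
\newcommand{\M}{{\cal M}}
\newcommand{\csp}{{\cal C}}
\newcommand{\st}[2]{\langle #1 ; #2\rangle}
\newcommand{\sem}[1]{[\![#1]\!]}
\newcommand{\infer}{\mathop{\mathit{infer}}\nolimits}
\newcommand{\drop}{\mathop{\mbox{\sc drop}}\nolimits}
\newcommand{\err}{\mbox{\sc error}}
\newcommand{\Sol}{\mathit{Sol}}
\newcommand{\pcase}[1]{\par\smallskip\noindent$\circ$ {\bf #1}: }
\newcommand{\proofof}[1]{\par\bigskip\noindent{\bf Proof of #1}: }
\newcommand{\done}{\hfill$\Box$}

\title{First-order Logic over a Constraint Store:\\ a Characterization of Soundness for Strict Policies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Apt and Vermeulen execute first-order formulas over a constraint store that is maintained by a policy $\infer$, and give sufficient conditions for soundness. Working with idempotent substitutions, we give a weaker sufficient condition and prove that it is also necessary for strict policies, those that fail on inconsistent states.

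For a countable language, a strict policy is sound iff the semantics is exact (sound, and complete on error-free runs) in some structure elementarily equivalent to the intended one. The intended structure itself serves for all sound strict policies iff it is atomic. For error-free policies, exactness over atomic structures extends to a transfinite semantics of nested fixed-point definitions. Strictness cannot be dropped: even over a two-element domain, no arithmetical condition characterizes soundness among all decidable policies.
\end{abstract}

\section{Introduction}

A constraint solver splits problems into cases, introduces variables of its own, and sometimes discards solutions. Which of these liberties are safe when the solver is used to execute arbitrary first-order formulas? Consider, over the reals,
\begin{equation}\label{f1}
0<x\ \wedge\ x\cdot x=2
\end{equation}
and a solver that answers the first conjunct by trying all positive rationals. Every branch then fails, and a satisfiable formula is rejected. A solver that tries all real algebraic numbers does handle (\ref{f1}). But on
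\begin{equation}\label{f2}
3<x\ \wedge\ x<4
\end{equation}
it still misses uncountably many solutions, and it is less clear whether this can ever cause a wrong verdict.

The setting for this question is due to Apt and Vermeulen \cite{AV02}, who build on \cite{AB99,Apt00}. Their denotational semantics leaves the maintenance of the store to a parameter $\infer$, which we call a \emph{policy}. Their main theorem says that the semantics is sound if the policy meets five conditions. Chiefly, each output state must be equivalent to the input state. Vermeulen \cite{Ver03} relaxed this to equivalence of the input with the disjunction of the outputs. Both results are sufficient conditions only, and neither covers the two solvers above.

In this paper we strengthen the soundness theorem to a characterization. Substitutions are idempotent throughout; Section~\ref{sec:model} explains why a restriction of this kind is needed. Call a policy \emph{healthy} if its outputs satisfy all first-order consequences of its input and, unless an error is raised, have no further consequences in common. Call it \emph{strict} if on inconsistent states it returns only inconsistent states. We prove the following.
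\begin{itemize}
\item Every healthy policy is sound, and its error-free runs compute strongest postconditions. Every sound strict policy is healthy (Theorem~\ref{thm:char}).
\item For a countable language, a strict policy is sound iff the semantics is sound and, on error-free runs, complete in some structure elementarily equivalent to the intended one. For any language, the intended structure has this property for all sound strict policies iff it is atomic (Theorem~\ref{thm:compl}).
\item Without strictness, truth in arithmetic reduces to unsoundness of decidable policies, over any structure with a finite language and at least two elements. So no arithmetical condition characterizes soundness in general (Theorem~\ref{thm:arith}).
\item For error-free healthy policies over atomic structures, soundness and completeness extend to nested fixed-point definitions with unrestricted negation (Theorem~\ref{thm:fix}). This extension is not effective.
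\end{itemize}

For the examples the outcome is this. In the language of ordered fields with constants for the algebraic numbers, the second solver never gives a wrong verdict, on any formula. The reason is that it loses no solutions in the field of real algebraic numbers, which has the same theory as the reals.

Section~\ref{sec:towards} introduces states and the conditions on $\infer$. Section~\ref{sec:main} recalls the semantics and states the main theorems, and Section~\ref{sec:model} derives the earlier results from them. Section~\ref{sec:specific} treats specific policies, Section~\ref{sec:fix} fixed points, and Section~\ref{sec:related} related work. The proofs are in the appendix.

\section{Towards the characterization}\label{sec:towards}

\paragraph{{\bf Preliminaries}}
Fix a first-order language $L$ with equality and an $L$-structure $\J$. Domain elements that may appear in states are treated as constants of $L$. Formulas are built from atoms, including the false atom $\bot$, by $\neg,\wedge,\vee,\exists$. The words \emph{valid} and \emph{satisfiable} refer to $\J$.

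There are countably many variables. Infinitely many of them are \emph{ordinary}. The others, possibly none, are \emph{auxiliary} and are reserved for the solver. A \emph{program} is a formula whose free variables are ordinary. A \emph{scope} $X$ is a finite set of ordinary variables, and a formula is \emph{over} $X$ if its free variables lie in $X$.

A \emph{state} is either $\err$ or a \emph{proper} state $\sigma=\st{\csp}{\theta}$, where the store $\csp$ is a finite set of formulas and $\theta$ is an idempotent substitution. With $\epsilon$ the empty substitution, put
\[
\iota=\st{\emptyset}{\epsilon},\qquad
\sigma+\chi=\st{\csp\cup\{\chi\}}{\theta},\qquad
\hat\sigma=\bigwedge\csp\ \wedge\bigwedge_{x\in dom(\theta)}x=x\theta .
\]
We write $\sigma\models\psi$ if $\hat\sigma\to\psi$ is valid. By idempotence this is the relation $\csp\theta\models_\J\psi\theta$ of \cite{AV02}. Let $|\sigma|_X$ be $\hat\sigma$ with all free variables outside $X$ existentially quantified. For $\psi$ over $X$ we have $\sigma\models\psi$ iff $|\sigma|_X\to\psi$ is valid.

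A proper state $\sigma$ is \emph{inconsistent} if $\sigma\models\bot$, and \emph{consistent} otherwise. Two proper states are \emph{equivalent} if they satisfy the same programs. For a set $\Sigma$ of states, $\Sigma\models\psi$ means that every proper member satisfies $\psi$. We say that $\Sigma$ \emph{fails} if $\err\notin\Sigma$ and $\Sigma\models\bot$.

\paragraph{{\bf Local variables}}
We use the mapping $\drop_u$ of \cite{AV02}. Given $\st{\csp}{\eta}$, let $\csp(u)$ consist of the members of $\csp$ in which $u$ is free. Let $E$ be the conjunction of the equations $y=y\eta$ with $y\in dom(\eta)$ and $u$ occurring in $y\eta$. Let $\eta'$ be $\eta$ without its binding for $u$, if it has one. Then $\drop_u\st{\csp}{\eta}$ is $\st{\csp}{\eta'}$ if $\csp(u)=\emptyset$, and otherwise
\[
\st{\csp-\csp(u)}{\eta'}\ +\ \exists u\,\Big(u=u\eta\wedge E\wedge\bigwedge\csp(u)\Big).
\]
Also $\drop_u\err=\err$.

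\paragraph{{\bf Conditions on policies}}
A \emph{policy} is any mapping $\infer$ from states to sets of states, finite or infinite, with $\infer\err=\{\err\}$. It is \emph{healthy} if for all proper states $\sigma$ and programs $\psi$:
\begin{description}
\item[(P) Preservation:] if $\sigma\models\psi$, then $\infer\sigma\models\psi$;
\item[(R) Reflection:] if $\err\notin\infer\sigma$ and $\infer\sigma\models\psi$, then $\sigma\models\psi$.
\end{description}
Condition (R) says that, barring errors, a program compatible with the input is compatible with some output. It does not say that each solution of the input survives.

A policy is \emph{strict} if $\infer\sigma$ fails for every inconsistent $\sigma$. It is \emph{error-free} if it never returns $\err$ on a proper state. A strict policy need not detect inconsistency, since it may return the state unchanged. Every error-free policy that satisfies (P) is strict: take $\psi=\bot$.

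\section{Soundness and completeness}\label{sec:main}

The semantics is that of \cite{AV02}. We index it by a scope only to make the word ``fresh'' precise. For $\phi$ over $X$, put $\err\sem{\phi}_X=\{\err\}$ and $\Sigma\sem{\phi}_X=\bigcup_{\sigma\in\Sigma}\sigma\sem{\phi}_X$. For proper $\sigma$:
\[
\boxed{\begin{array}{lcl}
\sigma\sem{A}_X&=&\infer(\sigma+A)\quad\mbox{for an atom $A$}\\[1mm]
\sigma\sem{\phi_1\vee\phi_2}_X&=&\sigma\sem{\phi_1}_X\cup\sigma\sem{\phi_2}_X\\[1mm]
\sigma\sem{\phi_1\wedge\phi_2}_X&=&(\sigma\sem{\phi_1}_X)\sem{\phi_2}_X\\[1mm]
\sigma\sem{\neg\phi}_X&=&\left\{\begin{array}{ll}
\infer\sigma&\mbox{(N1) if $\sigma\sem{\phi}_X$ fails}\\
\emptyset&\mbox{(N2) if $\sigma\sem{\phi}_X$ has a consistent}\\
&\qquad\mbox{member equivalent to $\sigma$}\\
\infer(\sigma+\neg\phi)&\mbox{(N3) otherwise}
\end{array}\right.\\[1mm]
\sigma\sem{\exists x\,\phi}_X&=&\bigcup_\tau\infer(\drop_u\tau)
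\end{array}}
\]
In the last clause $u$ is an ordinary variable that is not in $X$ and does not occur in $\sigma$ or $\exists x\,\phi$. It is chosen by any fixed rule. The state $\tau$ ranges over the members of $\sigma\sem{\phi\{x/u\}}_{X\cup\{u\}}$ that are consistent or equal to $\err$. We omit $X$ when it is clear.

A policy is \emph{sound} if it satisfies the conclusion of the Soundness Theorem of \cite{AV02}. That is, for all proper $\sigma$, all $X$ and all $\phi$ over $X$:
\begin{description}
\item[(S1)] $\sigma\sem{\phi}_X\models\phi$;
\item[(S2)] if $\sigma\sem{\phi}_X$ fails, then $\sigma\models\neg\phi$.
\end{description}
A stronger demand is that the output be a strongest postcondition. Say that $\Sigma$ \emph{represents} $\phi$ at $\sigma$ over $X$ if, for all $\psi$ over $X$,
\[
\sigma\models\phi\to\psi\quad\mbox{implies}\quad\Sigma\models\psi,
\]
and the converse holds whenever $\err\notin\Sigma$. Thus a policy is healthy iff $\infer\sigma$ always represents $\neg\bot$ at $\sigma$.

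\begin{theorem}[Characterization]\label{thm:char}
Consider these properties of a policy.
\begin{enumerate}
\item[(a)] It is healthy.
\item[(b)] For all proper $\sigma$, all $X$ and all $\phi$ over $X$, the set $\sigma\sem{\phi}_X$ represents $\phi$ at $\sigma$ over $X$.
\item[(c)] It is sound.
\end{enumerate}
Always (a) implies (b), and (b) implies (c). For strict policies all three are equivalent.
\end{theorem}

The existential case rests on the following fact.

\begin{lemma}[Dropping]\label{lem:drop}
If $\tau$ is proper and $u\notin X$, then $|\drop_u\tau|_X$ and $|\tau|_X$ are logically equivalent.
\end{lemma}

Next we ask whether a sound policy finds all solutions. Write $\M\equiv\J$ if $\M$ satisfies the same sentences as $\J$. Given such an $\M$ and a scope $X$, let $\|\phi\|$ be the set of valuations of $X$ in $\M$ that satisfy $\phi$. Put $\Sol(\sigma)=\|\,|\sigma|_X\|$, and let $\Sol(\Sigma)$ be the union over the proper members of $\Sigma$. A policy is \emph{exact in} $\M$ if, for all proper $\sigma$, all $X$ and all $\phi$ over $X$,
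\begin{equation}\label{eq:exact}
\Sol(\sigma\sem{\phi}_X)\ \subseteq\ \Sol(\sigma)\cap\|\phi\|,
\end{equation}
with equality whenever $\err\notin\sigma\sem{\phi}_X$.

We recall some model theory \cite{CK90}. A set $\Gamma$ of formulas over $X$ is \emph{isolated} if there is a satisfiable $\delta$ over $X$ such that $\delta\to\gamma$ is valid for all $\gamma\in\Gamma$. A structure \emph{omits} $\Gamma$ if no valuation in it satisfies all of $\Gamma$. A structure $\M\equiv\J$ is \emph{atomic} if it omits every non-isolated set. For example, $\J$ is atomic if each element is the value of a ground term, as in Herbrand algebras and the integers. The \emph{Omitting Types Theorem} says that, for countable $L$, any countable family of non-isolated sets is omitted by some countable $\M\equiv\J$.

\begin{theorem}[Completeness]\label{thm:compl}\mbox{}
\begin{enumerate}
\item A healthy policy is exact in every atomic $\M\equiv\J$. In an arbitrary $\M\equiv\J$ it gives equality in (\ref{eq:exact}) whenever $\sigma\sem{\phi}_X$ is finite and does not contain $\err$.
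\item Let $L$ be countable. Every healthy policy is exact in some countable $\M\equiv\J$. A strict policy is sound iff it is exact in some $\M\equiv\J$.
\item All sound strict policies are exact in $\J$ iff $\J$ is atomic.
\end{enumerate}
\end{theorem}

The two theorems are linked by the next lemma.

\begin{lemma}[Omission]\label{lem:omit}
Let $\phi$ be over $X$, let $\Sigma$ represent $\phi$ at $\sigma$ over $X$, and let $\M\equiv\J$. Then $\Sol(\Sigma)\subseteq\Sol(\sigma)\cap\|\phi\|$. If $\err\notin\Sigma$, then
\[
\Gamma=\{|\sigma|_X\wedge\phi\}\cup\{\neg|\tau|_X:\tau\in\Sigma\}
\]
is non-isolated, and equality holds if $\M$ omits $\Gamma$ or $\Sigma$ is finite.
\end{lemma}

\section{Modeling the conditions of \cite{AV02} and \cite{Ver03}}\label{sec:model}

In \cite{AV02} each proper member of $\infer\sigma$ must satisfy the same formulas as $\sigma$, and $\infer\sigma$ may be empty only if $\sigma$ is inconsistent. The first requirement gives (P), and the two together give (R). So the Soundness Theorem of \cite{AV02} follows from Theorem~\ref{thm:char}, without the Renaming and Identity conditions.

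The \emph{pointwise equivalence} of \cite{Ver03} requires $\hat\sigma$ to be equivalent to the disjunction of all $\hat\tau$ with $\tau\in\infer\sigma$. It also implies (P) and (R). Section~\ref{sec:specific} shows that it is strictly stronger. In two important cases, however, no solution may be lost.

\begin{corollary}\label{cor:lossless}
Let $\infer$ be strict. Suppose that $\J$ is atomic or that every set $\infer\sigma$ is finite. Then $\infer$ is sound iff, for all proper $\sigma$ and all scopes, $\Sol(\infer\sigma)\subseteq\Sol(\sigma)$ in $\J$, with equality whenever $\err\notin\infer\sigma$.
\end{corollary}

Two details of \cite{AV02} need comment. First, idempotence is not stated there, but the theorem fails for unrestricted substitutions. Over the integers, let $\infer\sigma=\{\sigma\}$, except that $\st{\{u<y\}}{\epsilon}$ is sent to $\st{\{u<y\}}{\{u/y,y/u\}}$ for distinct variables $u,y$. All five conditions hold, because the substitution is a permutation. Yet $\iota\sem{\exists x\,x<y}$ fails, since $\drop_u$ produces the constraint $\exists u\,(u=y\wedge y=u\wedge u<y)$.

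Second, we do not use the Preservation/Persistence Lemma of \cite{AV02}. Its second part claims that compatibility with $\phi_1\wedge\phi_2$ passes to \emph{every} consistent output of $\phi_2$. This is false when $\phi_1$ is $x=0$ and $\phi_2$ is $x=0\vee x=1$. The version in \cite{Ver03} already asks for only \emph{some} output.

\section{Specific policies}\label{sec:specific}

\paragraph{{\bf Labelling}}
Let $G$ be a non-empty set of ground terms. For proper $\sigma$, let $\bar x$ list the set $X$ of ordinary variables free in $\hat\sigma$. \emph{Labelling by $G$} is the policy
\[
\infer\sigma=\{\st{\emptyset}{\{\bar x/\bar t\}}:\ \bar t\mbox{ is a tuple from $G$ and }\J\models|\sigma|_X\{\bar x/\bar t\}\}.
\]

\begin{proposition}\label{prop:label}
Labelling by $G$ is sound iff the values of the terms in $G$ form an elementary substructure of $\J$.
\end{proposition}

Take the ordered field of reals with a constant for each real algebraic number. By quantifier elimination for real closed fields, these numbers form an elementary substructure. So labelling by them is sound, and healthy by Theorem~\ref{thm:char}, although it misses the solution $\pi$ of (\ref{f2}). It satisfies the conditions of neither \cite{AV02} nor \cite{Ver03}.

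\paragraph{{\bf Policies with special states}}
The sample policies of \cite{AV02} work on a class of special states, such as those whose store consists of equations, and return $\err$ elsewhere. Such policies need not be strict. If all elements have names, a converse still holds for them.

\begin{proposition}\label{prop:special}
Let every element of $\J$ be the value of a ground term, and let $\infer$ be sound and satisfy (P). Let $K$ be a set of proper states such that $\sigma\in K$ implies $\infer\sigma\subseteq K$ and $\sigma+(x=t)\in K$ for all ordinary $x$ and ground $t$. If the store of $\sigma\in K$ contains an atomic program, then $\Sol(\infer\sigma)=\Sol(\sigma)$ in $\J$ for every scope.
\end{proposition}

This generalizes the observation in \cite{AV02} that a grounding solution of a disequation cannot be chosen early.

\paragraph{{\bf Arbitrary policies}}
In general an error can conceal the loss of solutions, and deciding whether it always does so is very hard. Call a policy \emph{decidable} if the relation $\tau\in\infer\sigma$ is decidable.

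\begin{theorem}[Undefinability]\label{thm:arith}
Let $L$ be finite and let $\J$ have at least two elements. From each sentence $S$ of first-order arithmetic one can compute a decidable policy that satisfies (P) and is sound iff $S$ is false. Hence no arithmetical predicate agrees with soundness on the indices of all decidable policies.
\end{theorem}

Suppose that $\J$ has a decidable theory. Then any condition built from $\models$ and membership in $\infer\sigma$ by connectives and quantifiers over states and formulas is arithmetical. So no such condition characterizes soundness for all policies. For strict decidable policies, in contrast, Theorem~\ref{thm:char} gives a $\Pi^0_2$ condition.

\section{Fixed-point definitions}\label{sec:fix}

Healthiness mentions only first-order formulas, but it suffices for a richer language. Add relation variables $p$, each with a fixed tuple $\bar x_p$ of distinct ordinary variables. \emph{Extended formulas} may also contain calls $p(\bar t)$ and definitions $[p:=\phi](\bar t)$, where $\phi$ is an extended formula over $\bar x_p$. A definition binds $p$ and $\bar x_p$ in $\phi$.

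Its meaning in $\M$ is the inflationary fixed point \cite{GS86}. Let $R_0=\emptyset$, let $R_{\alpha+1}$ be $R_\alpha$ together with the tuples that satisfy $\phi$ when $p$ denotes $R_\alpha$, and take unions at limits. The formula holds if the value of $\bar t$ lies in some $R_\alpha$. When $\phi$ is monotone in $p$, this is the least fixed point.

Stores remain first-order. An \emph{environment} $\rho$ assigns to each $p$ a set of first-order formulas over $\bar x_p$, read as their disjunction. First-order formulas keep their semantics. For the other formulas we keep the clauses for $\vee,\wedge,\exists$ and add:
\[
\boxed{\begin{array}{lcl}
\sigma\sem{p(\bar t)}^\rho_X&=&\bigcup_{\gamma\in\rho(p)}\sigma\sem{\gamma\{\bar x_p/\bar t\}}_X\\[1mm]
\sigma\sem{\neg\phi}^\rho_X&=&\bigcup_{\chi\in\Delta}\infer(\sigma+\neg\chi)\\[1mm]
\sigma\sem{[p:=\phi](\bar t)}^\rho_X&=&\sigma\sem{p(\bar t)}^{\rho[p\mapsto T]}_X
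\end{array}}
\]
Here $\Delta$ is the set of first-order $\chi$ over $X$ with $\sigma\sem{\phi}^\rho_X\models\chi$. The set $T$ is the union of the sequence given by $T_0=\emptyset$, unions at limits, and
\[
T_{\alpha+1}=T_\alpha\cup\{|\tau|_{\bar x_p}:\ \tau\in\iota\sem{\phi}^{\rho[p\mapsto T_\alpha]}_{\bar x_p}\}.
\]

\begin{theorem}[Fixed points]\label{thm:fix}
Let $\infer$ be error-free and healthy. In every atomic $\M\equiv\J$, equality holds in (\ref{eq:exact}) for all proper $\sigma$, all $X$ and all extended $\phi$ over $X$ without free relation variables. If $L$ is countable, the same is true in some countable $\M\equiv\J$.
\end{theorem}

For non-atomic $\J$ the theorem does not assert that extended formulas are evaluated soundly in $\J$ itself. The semantics consults only the first-order theory of $\J$, which in general does not determine its fixed-point theory.

\section{Rationale and related work}\label{sec:related}

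A sufficient condition for soundness gives no verdict on a solver that violates it. For strict policies Theorem~\ref{thm:char} always gives one, and it does so in terms of single calls to the solver.

The abstract operation $\infer$ goes back to Jaffar and Maher \cite{JM94}. The closest results are the soundness theorems of \cite{AV02,Ver03}. The idea of comparing the input with the outputs taken together is Vermeulen's \cite{Ver03}. For the semantics without a store, Apt \cite{Apt00} already proved that an error-free run returns a finite disjunction equivalent to the query. The finite case of Theorem~\ref{thm:compl}(1) carries this over to all healthy policies. The principal additions here are the converse in Theorem~\ref{thm:char}, the description of the gap between soundness and completeness, and Theorem~\ref{thm:arith}. Strongest postconditions were used for concurrent constraint programs by de Boer et al.~\cite{BGMP97}.

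Constructive negation for constraint logic programs was shown sound and complete for the three-valued completion by Stuckey \cite{Stu91} and Fages \cite{Fag97}. The negation clause of Section~\ref{sec:fix} adapts Drabent's idea \cite{Dra95} of answering a negated query by constraints under which the query fails. With infinite failed trees he obtains the well-founded semantics of normal programs. These works do not vary the solver as is done here.

The model-theoretic tools are classical \cite{CK90,TZ12}. The proof of Theorem~\ref{thm:fix} follows the usual pattern of arguments about generic models; see Keisler \cite{Kei73}.

\section*{Appendix: the proofs}

\proofof{Lemma \ref{lem:drop}}
Let $\tau=\st{\csp}{\eta}$ and $\tau'=\drop_u\tau$. Note that $\eta'$ is again idempotent. It suffices to show that $\exists u\,\hat\tau$ and $\exists u\,\hat\tau'$ are logically equivalent. Write $C_u$ for $\bigwedge\csp(u)$.

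Suppose $u\in dom(\eta)$. By idempotence $u$ occurs in no term $y\eta$, so $E$ is empty. Then $\hat\tau$ has the form $D\wedge u=u\eta\wedge C_u$ with $u$ not free in $D$, and $\hat\tau'$ is $D\wedge\exists u\,(u=u\eta\wedge C_u)$. If $\csp(u)=\emptyset$ the last conjunct is absent, but then it is logically true.

Suppose $u\notin dom(\eta)$. If $\csp(u)=\emptyset$, then $\tau'=\tau$. Otherwise $\hat\tau$ has the form $D\wedge E\wedge C_u$ with $u$ not free in $D$, and $\hat\tau'$ is equivalent to $D\wedge E\wedge\exists u\,(E\wedge C_u)$. Under $\exists u$ both become $D\wedge\exists u\,(E\wedge C_u)$.\done

\proofof{Theorem \ref{thm:char}}
\emph{(a) implies (b).} We use induction on the number of connectives and quantifiers in the formula, for all $\sigma$ and $X$ at once. Let $\psi$ be over $X$.

\pcase{atoms}
We have $\sigma\models A\to\psi$ iff $\sigma+A\models\psi$. Apply (P) and (R) to $\sigma+A$.

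\pcase{disjunction}
We have $\sigma\models(\phi_1\vee\phi_2)\to\psi$ iff $\sigma\models\phi_i\to\psi$ for both $i$. If the output does not contain $\err$, neither does either $\sigma\sem{\phi_i}$. Apply the induction hypothesis twice.

\pcase{conjunction}
By the induction hypothesis each of these statements implies the next:
\begin{enumerate}
\item $\sigma\models\phi_1\to(\phi_2\to\psi)$;
\item $\tau\models\phi_2\to\psi$ for all proper $\tau\in\sigma\sem{\phi_1}$;
\item $\tau\sem{\phi_2}\models\psi$ for all proper $\tau\in\sigma\sem{\phi_1}$.
\end{enumerate}
If $\err\notin\sigma\sem{\phi_1\wedge\phi_2}$, then $\err$ lies neither in $\sigma\sem{\phi_1}$ nor in any of the sets $\tau\sem{\phi_2}$. So both implications can be reversed.

\pcase{negation}
In case (N1), the induction hypothesis with $\bot$ in place of $\psi$ gives $\sigma\models\neg\phi$. So $\sigma\models\neg\phi\to\psi$ iff $\sigma\models\psi$, and we apply (P) and (R) to $\sigma$. In case (N2), the induction hypothesis gives $\sigma\sem{\phi}\models\phi$, hence $\sigma\models\phi$ by equivalence. Then $\sigma\models\neg\phi\to\psi$ and $\emptyset\models\psi$ both hold. Case (N3) is like the case of atoms.

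\pcase{existential quantification}
Put $\Sigma=\sigma\sem{\phi\{x/u\}}_{X\cup\{u\}}$ and consider:
\begin{enumerate}
\item $\sigma\models(\exists x\,\phi)\to\psi$;
\item $\sigma\models\phi\{x/u\}\to\psi$;
\item $\Sigma\models\psi$;
\item $\drop_u\tau\models\psi$ for all consistent $\tau\in\Sigma$;
\item $\infer(\drop_u\tau)\models\psi$ for all consistent $\tau\in\Sigma$.
\end{enumerate}
Statements 1 and 2 are equivalent because $u$ is not free in $\hat\sigma$, $\phi$ or $\psi$. Statements 3 and 4 are equivalent by Lemma~\ref{lem:drop}, since inconsistent states satisfy everything. Statement 2 implies 3 by the induction hypothesis, and 4 implies 5 by (P). If the output does not contain $\err$, then neither do $\Sigma$ and the sets in 5. The induction hypothesis and (R) then reverse these two implications.

\medskip\noindent
\emph{(b) implies (c).} Take $\psi=\phi$ for (S1) and $\psi=\bot$ for (S2).

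\medskip\noindent
\emph{(c) implies (a) for strict policies.} Fix a program $\psi$ and a scope containing its free variables. We first show, for all proper $\tau$:
\begin{equation}\label{eq:probe}
\mbox{if }\tau\models\psi,\mbox{ then }\tau\sem{\neg\psi}\mbox{ fails.}
\end{equation}
In case (N1), (S2) gives $\tau\models\neg\psi$. So $\tau$ is inconsistent, and $\infer\tau$ fails by strictness. In case (N2) the output is empty. In case (N3) the state $\tau+\neg\psi$ is inconsistent, and strictness applies again.

For (P), let $\sigma\models\psi$. By (\ref{eq:probe}) and (N1), $\sigma\sem{\neg\neg\psi}=\infer\sigma$. Now (S1) gives $\infer\sigma\models\psi$.

For (R), note that $\sigma\sem{\bot}=\infer(\sigma+\bot)$ fails by strictness. Hence $\sigma\sem{\neg\bot}=\infer\sigma$. Suppose $\err\notin\infer\sigma$ and $\infer\sigma\models\psi$. Then
\[
\sigma\sem{\neg\bot\wedge\neg\psi}=\bigcup_{\tau\in\infer\sigma}\tau\sem{\neg\psi}
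\]
fails by (\ref{eq:probe}), and (S2) gives $\sigma\models\psi$.\done

\proofof{Lemma \ref{lem:omit}}
Take $\psi=|\sigma|_X\wedge\phi$. Then $\sigma\models\phi\to\psi$, so $|\tau|_X\to\psi$ is valid for each proper $\tau\in\Sigma$. These implications also hold in $\M$, which gives the inclusion.

Let $\err\notin\Sigma$ and suppose that $\delta$ isolates $\Gamma$. Then $\Sigma\models\neg\delta$, so $\sigma\models\phi\to\neg\delta$. But $\delta$ implies $|\sigma|_X\wedge\phi$, so $\delta$ is unsatisfiable, a contradiction.

The valuations in $\M$ that satisfy $\Gamma$ are precisely the members of $\Sol(\sigma)\cap\|\phi\|$ outside $\Sol(\Sigma)$. So equality holds if $\M$ omits $\Gamma$. If $\Sigma$ is finite, then $\bigwedge\Gamma$ is unsatisfiable, since it would otherwise isolate $\Gamma$. Then every $\M\equiv\J$ omits $\Gamma$.\done

\proofof{Theorem \ref{thm:compl}}
\emph{Part 1} follows from Theorem~\ref{thm:char}(b) and Lemma~\ref{lem:omit}.

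\emph{Part 2.} There are countably many triples $(\sigma,X,\phi)$. For a healthy policy, each triple whose output does not contain $\err$ yields a non-isolated set by Lemma~\ref{lem:omit}. Some countable $\M\equiv\J$ omits all these sets, and the policy is exact in $\M$. By Theorem~\ref{thm:char} this covers the sound strict policies.

Conversely, let a policy be exact in $\M\equiv\J$. For each proper $\tau\in\sigma\sem{\phi}$ the formula $|\tau|_X\to\phi$ holds in $\M$, hence in $\J$. This is (S1). If $\sigma\sem{\phi}$ fails, it has no solutions in $\M$. Then $|\sigma|_X\to\neg\phi$ holds in $\M$, hence in $\J$. This is (S2).

\emph{Part 3.} If $\J$ is atomic, use Theorem~\ref{thm:char} and part 1. Otherwise some valuation $a$ of a non-empty scope $X$ in $\J$ satisfies a non-isolated set $\Gamma$. For proper $\sigma$ put
\[
\infer\sigma=\{\sigma+\neg\gamma:\gamma\in\Gamma\}.
\]
This policy is error-free and satisfies (P), so it is strict. For (R), suppose $\infer\sigma\models\psi$. Then $|\sigma+\neg\psi|_X$ implies every $\gamma\in\Gamma$ and is therefore unsatisfiable. So $\sigma\models\psi$. The policy is thus healthy and sound. But $a\notin\Sol(\iota\sem{x=x}_X)$ for $x\in X$, so it is not exact in $\J$.\done

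\proofof{Corollary \ref{cor:lossless}}
A sound strict policy is healthy, so Lemma~\ref{lem:omit} applies with $\Sigma=\infer\sigma$, $\phi=\neg\bot$ and $\M=\J$. Conversely, for $\psi$ over $X$ we have $\Sigma\models\psi$ iff $\Sol(\Sigma)\subseteq\|\psi\|$. So the stated condition gives (P) and (R).\done

\proofof{Proposition \ref{prop:label}}
We use the Tarski--Vaught test \cite{TZ12}: a non-empty subset $D$ of $\J$ is the domain of an elementary substructure iff each satisfiable formula with one free variable and parameters from $D$ has a solution in $D$. Let $D$ be the set of values of $G$.

For the scope $X$ used in labelling, $|\sigma|_X$ quantifies only auxiliary variables, and each output satisfies $|\sigma|_X$. So (P) holds, and the policy is strict. By Theorem~\ref{thm:char} it is sound iff (R) holds.

Assume (R). A formula $\chi(x)$ with parameters from $D$ can be written in $L$ using terms of $G$. If it is satisfiable, then $\infer\st{\{\chi\}}{\epsilon}\neq\emptyset$ by (R). So it has a solution in $D$, and the test applies.

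Conversely, let $D$ be the domain of an elementary substructure, and let $\sigma\not\models\psi$. Then $|\sigma+\neg\psi|_X$ is satisfiable, so some tuple $\bar t$ from $G$ satisfies it. The state $\st{\emptyset}{\{\bar x/\bar t\}}$ lies in $\infer\sigma$ and does not satisfy $\psi$. This proves (R).\done

\proofof{Proposition \ref{prop:special}}
One inclusion is (P) for $\psi=|\sigma|_X$. For the other, let $a\in\Sol(\sigma)$ assign to $X=\{x_1,\ldots,x_n\}$ the values of ground terms $t_1,\ldots,t_n$. Let $A$ be an atomic program in the store of $\sigma$, so that $\sigma\sem{A}=\infer\sigma$. Execute $\phi=A\wedge x_1=t_1\wedge\cdots\wedge x_n=t_n$ in a large enough scope.

Since $\sigma\not\models\neg\phi$, the set $\sigma\sem{\phi}$ does not fail. It is contained in $K$, so it has a consistent member $\tau$. This state arises from some $\tau_0\in\infer\sigma$ by alternately adding an equation and applying $\infer$. Repeated use of (P) gives $\tau\models|\tau_0|_X\wedge\bigwedge_i x_i=t_i$. As $\tau$ is consistent, $a\in\Sol(\tau_0)$.\done

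\proofof{Theorem \ref{thm:arith}}
We build a policy with a single step that loses solutions, and arrange that a program can expose the loss only if $S$ is true.

\smallskip\noindent\emph{The policy.}
Put $S$ in the form $\forall n_1\exists n_2\cdots\forall n_{2k-1}\exists n_{2k}\,Q(\bar n)$ with $Q$ quantifier-free. A \emph{position} is a sequence $s$ of at most $2k$ natural numbers. It is \emph{true} if instantiating the first $|s|$ quantifiers by $s$ gives a true sentence, and \emph{false} otherwise. The empty position is written $e$.

Choose distinct ordinary variables $x,x',y_i,z_i$. Let $A$ be $x=x$ and let $B$ be $x=x'$. Fix a computable bijection $c$ from finite sequences of natural numbers to positive integers. Let $\gamma_s$ be the conjunction of
\begin{itemize}
\item the atom $B$;
\item for each odd $i\leq|s|$, the literal $y_i=z_i$ if $s_i$ is even, and its negation otherwise;
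\item $c(s)$ copies of $A$.
\end{itemize}
Put $\sigma_s=\st{\{\gamma_s\}}{\epsilon}$. These states are distinct. Since $\J$ has at least two elements, they are consistent, none is equivalent to $\iota$, and $\sigma_{sn}$ is equivalent to $\sigma_s$ iff $|s|$ is odd. If $t$ extends $s$, then $\sigma_t\models\gamma_s$. Define
\[
\begin{array}{lcll}
\infer(\iota+A)&=&\{\sigma_e\},\\
\infer\sigma_s&=&\{\sigma_s\},\\
\infer(\sigma_s+A)&=&\{\sigma_{sn}:n\in\mathbb N\}\quad&\mbox{if }|s|<2k,\\
\infer(\sigma_s+B)&=&\{\sigma_s\}&\mbox{if $|s|=2k$ and $Q(s)$ holds,}
\end{array}
\]
and let $\infer$ return $\{\err\}$ on all other states. This policy is decidable, uniformly in $S$, and satisfies (P). It satisfies (R) except at $\iota+A$, because $\gamma_s$ is equivalent to $\gamma_{s0}\vee\gamma_{s1}$ for $|s|<2k$.

No store in the list above has a negation or an existential formula as a member. This gives the first two of the following facts. The third follows from them by induction on $\phi$.
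\begin{description}
\item[(F1)] Case (N3) always yields $\{\err\}$.
\item[(F2)] $\infer(\drop_u\sigma_t)$ is $\{\sigma_t\}$ or $\{\err\}$.
\item[(F3)] Every proper member of $\sigma\sem{\phi}$ is some $\sigma_t$. If $\sigma=\sigma_s$, then $t$ extends or equals $s$.
\end{description}

\smallskip\noindent\emph{If $S$ is true, the policy is unsound.}
Put $\beta_k=\neg B$ and $\beta_j=A\wedge\neg(A\wedge\neg\beta_{j+1})$ for $j<k$. Each $\beta_j$ is equivalent to $\neg B$. We show by downward induction that $\sigma_s\sem{\beta_j}=\emptyset$ for each true $s$ of length $2j$.

For $j=k$ we have $\sigma_s\sem{B}=\{\sigma_s\}$, so (N2) applies. For $j<k$, the set $\sigma_s\sem{A}$ consists of the states $\sigma_{sm}$. Given $m$, choose $n$ with $smn$ true. By the induction hypothesis and (N1), $\sigma_{smn}\sem{\neg\beta_{j+1}}=\{\sigma_{smn}\}$. So $\sigma_{sm}\sem{A\wedge\neg\beta_{j+1}}$ contains $\sigma_{smn}$, which is consistent and equivalent to $\sigma_{sm}$. By (N2), $\sigma_{sm}\sem{\neg(A\wedge\neg\beta_{j+1})}=\emptyset$. This completes the induction.

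Thus $\iota\sem{A\wedge\beta_0}=\sigma_e\sem{\beta_0}=\emptyset$, although $A\wedge\beta_0$ is satisfiable. So (S2) is violated.

\smallskip\noindent\emph{If $S$ is false, the policy is sound.}
Changing the value at $\iota+A$ to $\{\err\}$ gives a healthy policy. By (F3) and induction on $\phi$, an evaluation that starts outside $\{\iota,\iota+A\}$ never applies $\infer$ to $\iota+A$. So for these initial states the two policies give the same outputs. Hence Theorem~\ref{thm:char}(b), (S1) and (S2) hold at them.

To handle the two remaining states, call $\iota$, $\iota+A$ and the $\sigma_s$ with $s$ false \emph{safe}. In particular $\sigma_e$ is safe. We prove by simultaneous induction on $\phi$, for all safe $\sigma$ and all scopes:
\begin{enumerate}
\item[(i)] if $\phi$ is satisfiable, then $\sigma\sem{\phi}$ contains $\err$ or a safe state;
\item[(ii)] if a proper $\tau\in\sigma\sem{\phi}$ is equivalent to $\sigma$, then $\tau$ is safe and $\phi$ is valid;
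\item[(iii)] $\sigma\sem{\phi}\models\phi$.
\end{enumerate}
Safe states are consistent, so (i) gives (S2). Claim (iii) is (S1).

\pcase{atoms}
At a safe state every atom other than $A$ yields $\{\err\}$. The atom $A$ is valid. At $\iota$ and $\iota+A$ it yields the safe state $\sigma_e$. At $\sigma_s$ with $|s|=2k$ it yields $\{\err\}$. If $|s|<2k$ is even, some position $sn$ is false and no $\sigma_{sn}$ is equivalent to $\sigma_s$. If $|s|$ is odd, all positions $sn$ are false. In each case (i)--(iii) hold.

\pcase{disjunction}
Apply the induction hypothesis to a satisfiable disjunct for (i), and to the disjunct that produced the output for (ii) and (iii).

\pcase{conjunction}
For (i), both conjuncts are satisfiable, and we apply (i) to each in turn. For the other claims let $\tau\in\sigma'\sem{\phi_2}$ be proper, with $\sigma'\in\sigma\sem{\phi_1}$. By (F3), each program satisfied by $\sigma$ is satisfied by $\sigma'$, and each one satisfied by $\sigma'$ is satisfied by $\tau$. So if $\tau$ is equivalent to $\sigma$, then so is $\sigma'$, and two uses of (ii) give (ii). For (iii), the induction hypothesis gives $\sigma'\models\phi_1$. Since $\sigma'$ is some $\sigma_t$, Theorem~\ref{thm:char}(b) holds at $\sigma'$ and gives $\tau\models\phi_1\wedge\phi_2$.

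\pcase{negation}
In case (N1), $\phi$ is unsatisfiable by (i), so $\neg\phi$ is valid. The output $\infer\sigma$ consists of $\err$ or of one safe state, so (i)--(iii) hold. In case (N2), $\phi$ is valid by (ii) and the output is empty, so they hold vacuously. In case (N3) use (F1).

\pcase{existential quantification}
The formula $\phi\{v/u\}$ implies $\exists v\,\phi$, and is satisfiable if $\exists v\,\phi$ is. By (F2) and (F3), the output arises from $\sigma\sem{\phi\{v/u\}}$ by replacing some states with $\err$. So (i)--(iii) carry over.

\smallskip
Finally, an arithmetical predicate that agrees with soundness would make the set of true sentences of arithmetic arithmetical. By Tarski's undefinability theorem (see \cite{Rog67}) it is not.\done

\proofof{Theorem \ref{thm:fix}}
No evaluation from a proper state produces $\err$. Call a family \emph{small} if it is countable or $L$ is uncountable. A statement about $\M$ holds \emph{generically} if there is a small family of non-isolated sets such that it holds in every $\M\equiv\J$ omitting them. A small conjunction of such statements again holds generically. A statement that holds generically is true in every atomic $\M\equiv\J$ and, for countable $L$, in some countable $\M\equiv\J$.

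By Theorem~\ref{thm:char} and Lemma~\ref{lem:omit} the following hold generically, and we assume them from now on: equality in (\ref{eq:exact}) for all first-order formulas, and $\Sol(\infer\sigma)=\Sol(\sigma)$ for all proper $\sigma$ and all scopes.

Under an environment $\rho$, let $p$ denote $\bigcup_{\gamma\in\rho(p)}\|\gamma\|$. We prove by induction on $\phi$ that, for each fixed $\rho$, generically
\[
\Sol(\sigma\sem{\phi}^\rho_X)=\Sol(\sigma)\cap\|\phi\|
\]
for all proper $\sigma$ and all scopes $X$ containing the free individual variables of $\phi$. The theorem follows, since the extended formulas form a small family and $\rho$ is irrelevant when no relation variable is free.

\pcase{calls, disjunction, conjunction}
A call is a union of first-order cases. For disjunction take unions. For conjunction, the left side is the union of the sets $\Sol(\tau)\cap\|\phi_2\|$ with $\tau\in\sigma\sem{\phi_1}^\rho$. This union is $\Sol(\sigma)\cap\|\phi_1\|\cap\|\phi_2\|$.

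\pcase{existential quantification}
Neither $\infer$ nor $\drop_u$ changes the solutions over $X$, and inconsistent states have none. So, by the induction hypothesis, the left side is the projection to $X$ of the set $\Sol(\sigma)\cap\|\phi\{x/u\}\|$ of valuations of $X\cup\{u\}$. As $u$ does not occur in $\sigma$, this projection is $\Sol(\sigma)\cap\|\exists x\,\phi\|$.

\pcase{negation}
Put $\Sigma=\sigma\sem{\phi}^\rho_X$ and $\Gamma=\Delta\cup\{\neg|\tau|_X:\tau\in\Sigma\}$. If $\delta$ isolated $\Gamma$, then $\Sigma\models\neg\delta$. So $\neg\delta\in\Delta$, and $\delta$ would imply its own negation. Hence $\Gamma$ is non-isolated, and generically it is omitted for all $\sigma$ and $X$. Then a valuation lies outside $\Sol(\Sigma)$ iff it violates some $\chi\in\Delta$. The left side is therefore
\[
\bigcup_{\chi\in\Delta}\big(\Sol(\sigma)\cap\|\neg\chi\|\big)=\Sol(\sigma)-\Sol(\Sigma),
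\]
which is $\Sol(\sigma)\cap\|\neg\phi\|$ by the induction hypothesis.

\pcase{definitions}
The sets $T_\alpha$ increase, so $T_{\lambda+1}=T_\lambda=T$ for some ordinal $\lambda$, countable if $L$ is. Generically, the induction hypothesis for the body holds for all the environments $\rho[p\mapsto T_\alpha]$ with $\alpha\leq\lambda$ at once. Apply it at $\iota$. Transfinite induction gives $\bigcup_{\gamma\in T_\alpha}\|\gamma\|=R_\alpha$ for all $\alpha\leq\lambda+1$. So $R_{\lambda+1}=R_\lambda$, and $T$ denotes the inflationary fixed point. The case of calls completes the proof.\done

\end{document}
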